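\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Optimal Communication for Federated Reinforcement Learning\\ with Heterogeneous Agents: A Square-Root Law in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
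\maketitle

\begin{abstract}
In federated reinforcement learning (RL), several agents must find a good policy although each sees only part of the problem. We study discounted Markov decision processes with $S$ states and $A$ actions whose rewards and transition data are divided arbitrarily among the agents. With messages about as large as a Q-table, existing methods use a number of rounds at least linear in the horizon $H=1/(1-\gamma)$. The known lower bound of this order covers only one family of Q-learning schemes.

We show that the optimal number of rounds is $\sqrt H$, up to logarithmic factors, when the state space is large enough. Our main result is a lower bound for all randomized protocols: two agents that exchange $C$ bits in $R$ rounds, with $R$ below $H$ by a polylogarithmic factor, need $RC=\tOm(SAH)$ even to find an $(H/10)$-optimal policy. We also give a protocol that uses $\tO(\sqrt H)$ rounds under arbitrary heterogeneity and keeps the minimax sample complexity. On networks of diameter $D$, the worst-case number of rounds is $\tTh(D+\sqrt{DH})$.
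\end{abstract}

\tableofcontents

\section{Introduction}

Federated reinforcement learning (RL) lets several agents learn one policy from experience that none of them holds in full. \citet{yang2023} studied a multi-task version of this problem over a network. They developed federated natural policy gradient and actor-critic methods, and quantified how the number of communication rounds depends on the network and on the effective horizon $H=1/(1-\gamma)$. In the tabular case, each of their messages is about as large as a Q-table. Their round bounds, like those for federated Q-learning, grow at least linearly in $H$.

It is plausible that this cost is inherent, because a Bellman update moves information by only one time step. Indeed, \citet{salgia2024} proved that local Q-learning with intermittent averaging needs $\tOm(H)$ rounds to benefit from collaboration, and gave a sample-optimal method with $\tO(H)$ rounds. That lower bound concerns one family of algorithms, so it does not say whether the horizon is an obstacle for the problem itself.

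The issue is sharpest when the agents know different things about the dynamics. If they all know the transition kernel, they can average their reward tables once and then plan separately. In many applications, however, they visit different parts of the environment, or their simulators differ. This leads to the following question.
\begin{center}
\emph{How much communication is \textbf{necessary and sufficient} for federated RL with heterogeneous agents,\\ when \textbf{no restriction} is placed on the algorithm?}
\end{center}

\subsection{Our contributions}

We answer this question for discounted Markov decision processes (MDPs) with $S$ states and $A$ actions. Table~\ref{tab} compares the results with earlier ones.
\begin{itemize}
\item We prove a lower bound for arbitrary protocols (Theorem~\ref{thm:lower}). Two agents with disjoint coverage that exchange $C$ bits in $R\le H/\mathrm{polylog}(S)$ rounds need $RC=\tOm(SAH)$. Messages of Q-table size therefore force $\tOm(\sqrt H)$ rounds. This holds with unlimited computation, exact knowledge of the local transitions, and constant relative accuracy.
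\item We give a matching protocol (Theorem~\ref{thm:upper}). It uses $\tO(\sqrt H)$ rounds in the server-client setting, however the rewards and transitions are divided. It attains the minimax sample complexity even when only the pooled data cover the state-action space (Corollary~\ref{crl:samples}).
\item We determine the effect of the network and the bandwidth (Corollary~\ref{crl:network}). If the diameter is $D$ and a message holds $B$ Q-tables, the worst-case number of rounds is $\tTh(D+\sqrt{DH/B})$.
\end{itemize}
To our knowledge, no lower bound polynomial in the horizon was known for unrestricted protocols with messages of Q-table size in this model.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
 & result & division of the data & rounds\\
\midrule
upper bounds & Fed-SynQ \citep{woo2023} & identical simulators & $NH$\\
 & Fed-DVR-Q \citep{salgia2024} & identical simulators & $H$\\
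 & distributed value iteration & arbitrary & $H$\\
 & Theorem~\ref{thm:upper} & arbitrary & $\sqrt H$\\
\midrule
lower bounds & local Q-learning only \citep{salgia2024} & identical simulators & $H$\\
 & all protocols (Theorem~\ref{thm:lower}) & disjoint coverage & $\sqrt H$\\
\bottomrule
\end{tabular}
\caption{Rounds of communication for $N$ agents in the server-client setting, with $\tO(SA)$ bits per message. Logarithmic factors are omitted.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Federated RL.} Linear speedup of federated Q-learning was established by \citet{khodadadian2022} and \citet{woo2023}. \citet{woo2023,woo2024} showed that collective coverage of the state-action space suffices, and \citet{jin2022} studied agents with different kernels. Recent work treats average rewards \citep{jiao2026} and adversarial agents \citep{maity2026}; see \citet{chen2026} for an overview. Other communication lower bounds concern regret in online RL \citep{min2023} and non-interactive offline estimation \citep{ziomek2022}.

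\paragraph{Planning with an approximate model.} Our protocol corrects a cheap model with exact Bellman residuals, as in operator splitting \citep{rakhsha2022} and variance-reduced value iteration \citep{sidford2018}. The reduction to a smaller discount factor appears in \citet{efroni2018} and \citet{jin2025}, and the latter also reuse samples across the resulting subproblems. We justify this reuse by random rounding, following \citet{saks1999}. The analysis uses the total variance argument of \citet{azar2013} and the leave-one-state-out argument of \citet{agarwal2020}.

\paragraph{Pointer chasing and interactive proofs.} Pointer chasing is the classical source of round lower bounds \citep{nisan1993}. Variants of it give lower bounds for graph problems \citep{assadi2019a} and for linear programming \citep{assadi2019b}. We need a version for permutations that loses no factor in the number of rounds. We prove it with the density-restoring partition of \citet{goos2017}, which \citet{mao2025} applied to pointer chasing. Our hard MDP treats the controller as a prover playing against nature \citep{papadimitriou1985}, and checks it by random challenges in the spirit of \citet{lund1992}. The new difficulty is to encode a pointer-chasing instance that is much larger than the number of state-action pairs.

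\paragraph{Notation.} The symbols $\tO,\tOm,\tTh$ hide polylogarithmic factors in $S$, $A$, $H$, $N$, $1/\varepsilon$ and $1/\delta$. The letters $c,c_0,c_1,\dots$ denote positive universal constants, and $\|\cdot\|$ is the $\ell_\infty$ norm. Absolute values and squares of vectors are entrywise. A function of the state is also read as a function of the state-action pair. We write $\im U$ for the column space of a matrix $U$.

\section{Model and backgrounds}

\subsection{Markov decision processes}

An MDP $(P,r,\gamma)$ has a stochastic matrix $P\in\mathbb R^{SA\times S}$, a reward $r\in[0,1]^{SA}$, and a discount factor $\gamma=1-1/H$ with $H\ge2$. The value of a policy $\pi$ is $V^\pi(s)=\E[\sum_{t\ge0}\gamma^tr(s_t,a_t)\mid s_0=s]$, and $V^\star=\sup_\pi V^\pi$. A stationary, possibly randomized, policy is \emph{$\varepsilon$-optimal} if $\|V^\star-V^\pi\|\le\varepsilon$. A vector $\widehat V$ is an \emph{$\varepsilon$-estimate} if $\|V^\star-\widehat V\|\le\varepsilon$.

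\subsection{Federated RL with heterogeneous agents}

\paragraph{Division of the data.} Agent $i\in\{1,\dots,N\}$ holds a nonnegative vector $r_i$ and a nonnegative matrix $P_i$. The target MDP is given by
\begin{equation}\label{eq:split}
r=\sum_{i=1}^N r_i,\qquad P=\sum_{i=1}^N P_i .
\end{equation}
After rescaling, this covers the average of private task rewards \citep{yang2023}, the average of different kernels \citep{jin2022}, and the empirical MDP of pooled data sets. We say that coverage is \emph{disjoint} if each row of $P$ is held entirely by one agent.

\paragraph{Protocols.} The agents are the vertices of a known connected graph of diameter $D$. The server-client setting has $D\le2$. In one round, each agent sends a self-delimiting bit string to each neighbor. At the end, agent~1 produces the output. A \emph{word} has $\mathcal O(\iota)$ bits, where $\iota=\log\big(2NSAH/(\delta\min\{\varepsilon,1\})\big)$ and $\delta$ is the failure probability. A protocol has \emph{bandwidth} $B\ge1$ if every message has at most $B\cdot SA$ words. The lower bounds allow shared randomness and unlimited local computation.

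\section{A federated method with $\tO(\sqrt H)$ rounds}

\subsection{Algorithm design}

Algorithm~\ref{alg} has agent~1 collect a sparse random copy of the kernel, with $\tO(h)$ transitions per row for a parameter $h\in[1,H]$. This copy is too coarse to be solved in place of the true MDP. It does suffice to halve the error of any MDP with kernel $P$ and horizon $h$, given one exact product $Pv$.

An MDP with horizon $H$ reduces to $\tO(H/h)$ such subproblems, and the same copy serves all of them. The copy costs $\tO(h)$ Q-tables and the products cost $\tO(H/h)$, so the two costs balance at $h=\sqrt H$.

\begin{algorithm}[t]
\caption{Federated preconditioned value iteration (FedPVI)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $h\in[1,H]$, $\alpha=1-1/h$, and integers $K,I,M$ specified in Appendix~\ref{app:upper}.
\STATE \textbf{Initialize:} $V^{(0)}=0$. Send to agent~1 the reward $r$ and independent empirical kernels $\widehat P_1,\dots,\widehat P_I$, each built from $M$ draws from every row of $P$.
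\FOR{$k=0,\dots,K-1$}
\STATE Compute $PV^{(k)}$ over the network. Set $\bar r=r+(\gamma-\alpha)PV^{(k)}$ and $v=0$.
\FOR{$i=1,\dots,I$}
\STATE Compute $Pv$ over the network, and set $\rho=\bar r+\alpha Pv-v$.
\STATE Agent~1 computes the optimal value $y$ of the MDP $(\widehat P_i,\rho,\alpha)$ and sets $v\leftarrow v+y$.
\ENDFOR
\STATE Round $v$ down to a randomly shifted fine grid to obtain $V^{(k+1)}$.
\ENDFOR
\STATE \textbf{Output:} $V^{(K)}$ and the policy that is greedy for $r+\gamma PV^{(K)}$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}

\begin{thm}[Communication cost of FedPVI]\label{thm:upper}
Let $h\in[1,H]$, $\varepsilon>0$ and $\delta\in(0,1)$. For every division \eqref{eq:split}, FedPVI returns an $\varepsilon$-optimal policy and an $\varepsilon$-estimate with probability at least $1-\delta$. Each link carries $\tO(SA(h+H/h))$ bits in total. With bandwidth $B$, the number of rounds is $\tO(h/B+DH/h)$. For $h=\min\{H,\sqrt{BDH}\}$, this is
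\[
\tO\Big(D+\sqrt{DH/B}\Big).
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. The output can be broadcast to all agents within the same budget. FedPVI transmits sampled transitions and stores them at agent~1. It therefore lies outside the class studied by \citet{salgia2024}, and we make no privacy claim for it.

The accuracy enters only through logarithms, so the saving in rounds costs no additional samples.

\begin{crl}[Sample complexity]\label{crl:samples}
Let $\varepsilon\le\sqrt H$ and $m_0=\lceil cH^3\varepsilon^{-2}\log(2SAH/\delta)\rceil$. Suppose that the reward is divided as in \eqref{eq:split}, and that for each $(s,a)$ the agents together hold $m_0$ independent draws from an unknown $P(\cdot|s,a)$. However these draws are divided, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ in $\tO(D+\sqrt{DH/B})$ rounds.
\end{crl}

\begin{proof}
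The pooled empirical MDP has the form \eqref{eq:split}. By \citet[Theorem~1]{agarwal2020}, with probability at least $1-\delta/2$, every $\varepsilon'$-optimal policy of this empirical MDP is $(\varepsilon/2+\mathcal O(H\varepsilon'))$-optimal in the true MDP. Apply Theorem~\ref{thm:upper} with failure probability $\delta/2$ and with $\varepsilon'$ a small multiple of $\varepsilon/H$.
\end{proof}

The total of $SAm_0$ samples is minimax optimal up to logarithmic factors \citep{azar2013}.

\section{Lower bounds for arbitrary protocols}

\subsection{Design of the hard instance}

Two agents hold random permutations of $n$ keys. Following their composition for many steps takes many rounds, unless the agents exchange $\Omega(n)$ bits. The obvious MDP for this problem has one state per key, and then a single Q-table is large enough to describe the whole input. We instead build an MDP with $SA=\tO(n/L)$, where one pointer step takes $\tO(L)$ time steps. Taking $L\approx H/R$ gives the bound. There are three ingredients.

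\begin{itemize}
\item \emph{Large tables in few rows.} Take $A=2$. A state records only a \emph{cell}, which is a grid of about $L\times L$ keys. The controller names a row of the grid, and nature offers it a random column if a private table permits that entry. Waiting for one particular column takes about $L$ steps. Thus $\mathcal O(L)$ state-action pairs store about $L^2$ bits.
\item \emph{Audits.} The controller could name the wrong row in order to be offered the right column. To deter this, nature sometimes commits it to the row it named. Such an audit is harmless to a truthful controller, but removes the correct key from the cell of an untruthful one.
\item \emph{Fresh random cells.} After each commitment, the remaining row or column is enlarged to a new cell in a random direction. Only a few directions are available at each step, because the state must record them. We show that regaining a useful key nevertheless requires many lucky draws.
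\end{itemize}

\subsection{Theoretical guarantees}

\begin{thm}[Trade-off between rounds and bits]\label{thm:lower}
There are universal constants $c,c_0>0$ such that the following holds. Let $A\ge2$, let $q$ be an integer with $2\le q\le H$, and suppose that
\[
S\ge (HA)^{c_0\log H/\log q},\qquad 1\le R\le \frac{cH}{\log^4S}.
\]
Consider a randomized protocol for two agents that uses at most $R$ rounds and $C$ bits in total. Suppose that on every MDP with $S$ states, $A$ actions, horizon $H$ and disjoint coverage, it outputs an $(H/10)$-optimal policy with probability at least $2/3$. Then
\[
R\cdot C\ \ge\ \frac{c\,SAH}{q^2\log^{10}S}.
\]
The same holds if the output is an $(H/10)$-estimate. Both claims hold even if the two agents know the reward.
\end{thm}

The proof is in Appendix~\ref{app:lower}. We note four consequences.
\begin{itemize}
\item \emph{Size of the state space.} For $q=A=2$, one may take $\log S=\mathcal O(\log^2H)$, so all losses are polylogarithmic in $H$. For $A=2$ and $q=\lceil H^{a}\rceil$ with fixed $a\in(0,1/2)$, the state space is polynomial in $H$, and bandwidth one forces $\tOm(H^{1/2-a})$ rounds.
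\item \emph{The trade-off curve.} For $q=2$ and $\mathrm{polylog}(S)\le R\le\sqrt H$, Theorem~\ref{thm:upper} with $h=\tTh(H/R)$ matches the bound. In this range the optimal number of bits is $\tTh(SAH/R)$.
\item \emph{Averaged kernels.} Let each agent complete its missing rows with self-loops. The average of the two kernels is the lazy version of $P$. Up to scaling, its values are those of $P$ at discount $\gamma/(2-\gamma)$. The bound therefore also holds for the averaged model of \citet{jin2022}.
\item \emph{Acceleration of value iteration.} The agents can compute a product $Pv$ in two rounds. So any algorithm that accesses $P$ only through such products, with polylogarithmically many bits per entry, needs $\tOm(\sqrt H)$ of them.
\end{itemize}

\begin{crl}[Round complexity over networks]\label{crl:network}
Let $A\ge2$, $S\ge(HA)^{c_0\log_2H}$, $\varepsilon\le H/10$ and $\delta\le1/3$. In the worst case over graphs of diameter $D\ge1$ and divisions \eqref{eq:split}, the optimal number of rounds at bandwidth $B$ is
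\[
\tTh\Big(D+\sqrt{DH/B}\Big).
\]
\end{crl}

\citet{yang2023} describe the network by the spectral gap $1-\sigma$ of a symmetric doubly stochastic mixing matrix. One always has $D=\mathcal O(\log(2N)/\sqrt{1-\sigma})$ \citep{chung1994}. Our lower bound uses a path, which has a mixing matrix with $1-\sigma\asymp D^{-2}$. At bandwidth one, the worst-case number of rounds is therefore
\[
\tTh\left(\frac{1}{(1-\gamma)^{1/2}(1-\sigma)^{1/4}}+\frac1{(1-\sigma)^{1/2}}\right).
\]

\section{Conclusions}

With heterogeneous agents and messages of Q-table size, federated RL takes $\tTh(\sqrt H)$ rounds. Linear dependence on the horizon can be avoided, but polynomial dependence cannot. The lower bound relies on the agents knowing different transitions, so it does not apply to identical simulators. We have not determined the complexity for small state spaces, or the optimal number of bits when far more than $\sqrt H$ rounds are allowed.

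\appendix

\section{Analysis of FedPVI}\label{app:upper}

Auxiliary symbols are defined separately for the upper and the lower bound. For a function $F$ of the state-action pair, write
\[
\ang F^\pi_s=\E^\pi\Big[\sum_{t\ge0}\alpha^tF(s_t,a_t)\,\Big|\,s_0=s\Big],
\]
where the trajectory follows the true kernel $P$. Fix a real-valued reward $\bar r$.

\begin{definition}
A vector $v$ with residual $\rho=\bar r+\alpha Pv-v$ is \emph{$b$-accurate} if
\begin{enumerate}
\item[(i)] $\ang{\rho+|\rho|/2}^\pi_s\le b$ for every $s$ and every, possibly history-dependent, policy $\pi$;
\item[(ii)] some deterministic stationary policy $\pi_0$ has $\ang{|\rho|}^{\pi_0}_s\le b$ for every $s$.
\end{enumerate}
\end{definition}
Since $\ang\rho^\pi_s=\ang{\bar r}^\pi_s-v(s)$, a $b$-accurate vector is within $b$ of the optimal value of $(P,\bar r,\alpha)$.

\begin{lm}[One correction halves the error]\label{lm:halve}
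Let $v$ be $b$-accurate with residual $\rho$, where $b>0$. Build $\widehat P$ from $M\ge ch\log(2SAh/\delta')$ independent draws per row, and let $y$ be the optimal value of $(\widehat P,\rho,\alpha)$. With probability at least $1-\delta'$, the vector $v+\tilde y$ is $(b/2)$-accurate for every $\tilde y$ with $\|\tilde y-y\|\le b/(20h)$.
\end{lm}
\begin{proof}See Appendix~\ref{pf:halve}.\end{proof}

We now prove Theorem~\ref{thm:upper}. We may assume $\varepsilon\le1$. Let $\Delta$ be the largest power of two that is at most $\varepsilon/(16H^2)$, and set
\[
K=\Big\lceil\frac Hh\ln\frac{16H^2}{\varepsilon}\Big\rceil,\qquad
\zeta=\frac{\delta\Delta}{6KS},\qquad
I=\Big\lceil\log_2\frac{6H}{\zeta}\Big\rceil,\qquad
\delta'=\frac{\delta}{2KI}.
\]
Take $M=\mathcal O(h\iota)$ as in Lemma~\ref{lm:halve}.

\paragraph{Step 1: implementing the communication.} Fix a precision $\mu=2^{-\mathcal O(\iota)}$ that is a power of two, with $\mu\le\min\{\zeta/(20h),\varepsilon/(12NSH^2)\}$. Each agent rounds its entries down to multiples of $\mu$. The rewards and row sums are added along a breadth-first tree rooted at agent~1, which places the missing probability on self-loops. This changes the value of any policy by at most $3NSH^2\mu\le\varepsilon/4$. From now on $(P,r)$ denotes the rounded model.

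Agent~1 rounds each correction $y$ to multiples of $\mu$, which Lemma~\ref{lm:halve} permits. It aborts if an iterate has norm above $10H$. Each product is then computed exactly, in $\mathcal O(D)$ rounds with $\mathcal O(SA)$ words per link.

To draw from a row of $P$, each agent makes one draw from its own normalized row and receives one from each child. It forwards one of these, chosen in proportion to its own row sum and the row sums of the children's subtrees. By induction, agent~1 obtains an exact draw. With pipelining, $IM$ independent draws per row take $\mathcal O(D+IM/B)$ rounds. Since $IM=\tO(h)$ and there are $K(I+1)+1=\tO(H/h)$ products, the communication bounds follow.

\paragraph{Step 2: an ideal outer sequence.} Let $\Phi(V)$ be the optimal value of $(P,r+(\gamma-\alpha)PV,\alpha)$. Then $\Phi(V^\star)=V^\star$, and $\Phi$ has Lipschitz constant $(\gamma-\alpha)h=1-h/H$. Let the grid in iteration $k$ be $\chi_k+\Delta\mathbb Z$, where the $\chi_k$ are independent and uniform on the multiples of $\mu$ in $[0,\Delta)$. Put $\bar V^{(0)}=0$, and obtain $\bar V^{(k+1)}$ by rounding $\Phi(\bar V^{(k)})$ down to this grid. Then
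\[
\|\bar V^{(k)}-V^\star\|\le(1-h/H)^kH+\Delta H .
\]
Hence $\|\bar V^{(k)}\|\le3H$ and $\|\bar V^{(K)}-V^\star\|\le\varepsilon/(8H)$. This sequence is independent of the empirical kernels.

\paragraph{Step 3: the algorithm follows the ideal sequence.} Consider the inner loop run on $\bar V^{(k)}$. Its reward satisfies $h\|\bar r\|\le4H$, so $v=0$ is $6H$-accurate. In this run, $\widehat P_i$ is independent of the iterate to which it is applied. By Lemma~\ref{lm:halve} and a union bound, with probability at least $1-\delta/2$ all $K$ such runs end within $\zeta$ of $\Phi(\bar V^{(k)})$, and none aborts.

The shift $\chi_k$ is independent of $\bar V^{(k)}$. So the probability that some entry of some $\Phi(\bar V^{(k)})$ is within $\zeta$ of its grid is at most $3KS\zeta/\Delta=\delta/2$. Outside these two failure events, induction gives $V^{(k)}=\bar V^{(k)}$ for all $k$.

The greedy policy loses at most $2H\|V^{(K)}-V^\star\|\le\varepsilon/4$ in the rounded model, and so at most $3\varepsilon/4$ in the original one. The vector $V^{(K)}$ is an $\varepsilon$-estimate for the original model as well. \qed

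\section{Analysis of the lower bound}\label{app:lower}

\subsection{Construction}

By duplicating actions and changing the constants, we may assume that $A$ is a power of two. Put $\Lambda=\log_2S$ and
\begin{gather*}
J=\lceil5H\rceil,\qquad \kappa=\lceil\log_2(200J)\rceil,\qquad \eta=2^{-\kappa},\qquad p=16\kappa,\\
z=\lfloor\kappa/\log_2q\rfloor,\qquad b=2z+3,\qquad K=50R.
\end{gather*}
Let $L$ and then $n=2^m$ be the largest powers of two with
\begin{equation}\label{eq:Ln}
L\le\frac{c_1H}{R\Lambda^4},\qquad n\le\frac{c_2SAL}{q^2\Lambda^6}.
\end{equation}
We choose $c_1,c_2$ small, then $c_0$ large and $c$ small. The hypotheses of Theorem~\ref{thm:lower} then give $64\le L\le H$, $\sqrt S\le n\le S^2$, and $p,b,m=\mathcal O(\Lambda)$. We call the elements of $\F_2^m$ \emph{keys}.

\paragraph{Permutations and schedule.} A \emph{swap} is a map $x\mapsto x+f(x)e$, where $e$ is a standard basis vector and the \emph{table} $f:\F_2^m\to\{0,1\}$ satisfies $f(x+e)=f(x)$. Every swap is an involution. By \citet{benes1964}, every permutation of $\F_2^m$ is a composition of $2m-1$ swaps, with vectors $e_1,\dots,e_m,\dots,e_1$ in that order. Fix one such decomposition for each permutation.

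Let $\sigma_1,\dots,\sigma_b$ be independent uniform permutations of $\F_2^m$. The MDP cycles through an \emph{epoch}, which consists of one \emph{block} for each $\sigma_i$. A block has one \emph{phase} for each of its swaps, and a phase has $p$ \emph{tests}. An epoch thus has $T=b(2m-1)p=\mathcal O(\Lambda^3)$ tests, which we index by $t\in\mathbb Z_T$, starting at $0$. The keys to be found are
\[
x_j=(\sigma_b\circ\dots\circ\sigma_1)^{-j}(0),\qquad j=1,\dots,K.
\]

\paragraph{Cells.} Each test has a \emph{pool} of $2q$ labeled matrices over $\F_2$ with $m$ rows. There are $q$ \emph{audit matrices} with $\log_2(AL)$ columns and $q$ \emph{offer matrices} with $\log_2L$ columns. All matrices are uniform, and independent of each other and of the permutations. They are \emph{generic} if the columns of any four of them are linearly independent. If they are not generic, we use an arbitrary fixed MDP.

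A \emph{cell} consists of an audit matrix $U$, an offer matrix $W$, and a coset $\Pi$ of $\im U+\im W$. Fix a base point $x_\Pi\in\Pi$. Every $x\in\Pi$ has unique coordinates $(u(x),w(x))$ with $x=x_\Pi+Uu(x)+Ww(x)$.

\paragraph{States.} There are two absorbing states, the \emph{goal} and the \emph{sink}. The reward is one at the goal and zero elsewhere. The remaining states are of two kinds.
\begin{itemize}
\item For each phase, there is a \emph{junction} for every cell whose matrices come from the pools of the preceding phase.
\item There is a \emph{gadget} for each test $t$, bit $\beta\in\{0,1\}$, count $k\in\{0,\dots,p-1\}$, and cell whose matrices come from the preceding phase or from earlier tests of the current phase. It consists of a complete binary tree with $L$ leaves, and $L$ \emph{offer states} indexed by $w$.
\end{itemize}
The number of states is $\mathcal O\big(Tp\,(pq)^2\cdot\frac{n}{AL^2}\cdot L\big)=\mathcal O(q^2\Lambda^6n/(AL))$. This is at most $S$ by \eqref{eq:Ln}, and we pad with absorbing states. At a state with fewer than $A$ choices, the extra actions are duplicates.

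\paragraph{Transitions.} A junction at the start of the epoch whose cell contains $0$ leads to the goal. At any other junction, the controller picks $\beta$. It moves to the root of the gadget for the first test of the phase, with that bit, count zero, and the same cell.

Consider a gadget, and let $(f,e)$ describe the swap of its phase. In a \emph{trial}, the controller walks down the tree and takes one of the $A$ actions at a leaf. These $AL$ choices are identified with the values of the coordinate $u$. Then one of the following $L+1$ events occurs, each with probability $1/(L+1)$.
\begin{itemize}
\item An \emph{audit} ends the test. A uniform audit matrix $U'$ from pool $t$ replaces $U$, and the coset becomes $\{x\in\Pi:u(x)=u\}+\im U'$.
\item A value $w$ is drawn. If $f(x_\Pi+Uu+Ww)=\beta$, the next state is offer state $w$. Otherwise it is the root.
\end{itemize}
At offer state $w$, the controller either returns to the root or ends the test by an \emph{acceptance}. In that case the count increases by one, a uniform offer matrix $W'$ from pool $t$ replaces $W$, and the coset becomes $\{x\in\Pi:w(x)=w\}+\im W'$.

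When a test ends, the process moves to the root of the gadget for the next test, with the same bit and the updated count and cell. The last test of a phase is an exception. If the final count lies in $[\kappa,p-1]$ and both matrices come from this phase, the coset is translated by $\beta e$ and the process moves to the next junction. Otherwise it moves to the sink. For a process that came through a junction, the condition on the count implies the condition on the matrices.

Given the pools, the rows of block $i$ depend only on $\sigma_i$. Agent~1 holds the rows of block~1, and agent~2 holds all other rows.

\subsection{Key lemmas}

We compare the MDP with a deterministic game on single keys. A \emph{route} follows the same schedule, holds a key in place of a cell, and makes all choices itself:
\begin{itemize}
\item At the start of a phase, it picks $\beta$ and sets the count to zero.
\item In test $t$, it picks the outcome, audit or acceptance, and updates the count. It then adds a \emph{displacement} to its key. The displacement lies in the image of a matrix of the corresponding kind in pool $t$.
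\item At the end of a phase, its count must lie in $[\kappa,p-1]$, and it adds $\beta e$ to its key.
\end{itemize}
A route \emph{wins} if it is at the start of an epoch with key $0$. Its \emph{weight} has a factor $1/q$ for each nonzero displacement. It has a further factor $1/2$ for each acceptance at which the key $x$, before the displacement, satisfies $f(x)\ne\beta$.

A route is \emph{cheap} if it wins within $J$ tests and has weight greater than $\eta$. Let $G_t$ be the set of keys from which, for some bit and count, a cheap route starts immediately after the displacement of test $t$.

\begin{lm}[Useful keys are separated]\label{lm:sep}
With probability at least $0.99$, the matrices are generic and the following hold for every $t$. First, $|G_t|\le n^{1/8}$. Second, no two distinct keys in $G_t$ differ by a sum of four vectors, each in the image of a matrix from pools $t-2p,\dots,t$.
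\end{lm}
\begin{proof}See Appendix~\ref{pf:sep}.\end{proof}

\begin{lm}[A solution reveals the keys]\label{lm:decode}
There is a rule that maps the pools, together with a policy or a vector, to a list $\cL$ of at most $n/L$ keys, with the following property. On the event of Lemma~\ref{lm:sep}, if the policy is $(H/10)$-optimal or the vector is an $(H/10)$-estimate, then $x_1,\dots,x_K\in\cL$.
\end{lm}
\begin{proof}See Appendix~\ref{pf:decode}.\end{proof}

\begin{lm}[Pointer chasing for permutations]\label{lm:chase}
Let $X,Y$ be disjoint sets of size $n$, and fix $x_0\in X$. Two players hold independent uniform bijections $g_1:X\to Y$ and $g_2:Y\to X$. Put $x_j=(g_2\circ g_1)^j(x_0)$. Suppose that a deterministic protocol sends $M$ messages in a fixed order, with at most $C$ bits in total. A designated player then outputs a list $\cL\subseteq X$ of size at most $\lambda n$. Then
\[
\PP(x_1,\dots,x_K\in\cL)\le\frac{8(C+4M+2)+K}{n}+\frac{3(M+1)}{2K}+4\lambda .
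\]
\end{lm}
\begin{proof}See Appendix~\ref{pf:chase}.\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Run the protocol on the random instance, with the pools public. By Lemmas~\ref{lm:sep} and~\ref{lm:decode}, agent~1 obtains a list of size at most $n/L$ that contains $x_1,\dots,x_K$ with probability at least $0.65$. Fix the protocol's randomness, the pools and $\sigma_3,\dots,\sigma_b$ so that this remains true.

The agents now hold the independent uniform bijections $g_2=\sigma_1^{-1}$ and $g_1=(\sigma_b\circ\dots\circ\sigma_2)^{-1}$ between two copies of $\F_2^m$. These determine their rows. Apply Lemma~\ref{lm:chase} with $M=2R$, $K=50R$ and $\lambda=1/L\le1/64$:
\[
0.65\le\frac{8C+130R}{n}+0.09+\frac1{16}.
\]
Since $R\le H$ and $n\ge(HA)^{c_0/2}$, this forces $C\ge n/100$. By \eqref{eq:Ln},
\[
n\ge\frac{c_1c_2\,SAH}{4q^2R\Lambda^{10}},
\]
which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{crl:network}}

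The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take a path of length $D$ with agent~1 at one end, and give data only to the two ends. A correct protocol needs $R\ge D$ rounds, because the far end may hold the entire reward.

A message sent by one end affects the messages sent by the other end only $D$ rounds later. Two players can therefore simulate the protocol by exchanging the messages of the ends in batches of $D$ rounds. Each player simulates the interior agents locally, using shared randomness. This takes $R'=\lceil R/D\rceil\le2R/D$ rounds and $\tO(RB\cdot SA)$ bits.

If $R'>cH/\log^4S$, then $R=\tOm(DH)$ and we are done. Otherwise Theorem~\ref{thm:lower} with $q=2$ gives $R^2B/D=\tOm(H)$. \qed

\section{Proof of key lemmas}

\subsection{Proof of Lemma~\ref{lm:halve}}\label{pf:halve}

Put $\theta=1/40$, $Z=\max\{b,\|y\|\}$, and
\[
\xi=\alpha(P-\widehat P)y,\qquad g=y-\rho-\alpha\widehat Py\ge0 .
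\]
The function $g$ vanishes on the actions of an optimal deterministic policy $\hat\pi$ of the empirical MDP. The residual of $v+y$ is $\xi-g$. Write $\Var(y)=P(y^2)-(Py)^2$.

\paragraph{Step 1: concentration.} Apply (i) to the policy that plays $a$ once and then follows $\pi_0$. Together with (ii), this gives $\rho(s,a)\le b$. Condition (ii) also gives $\max_a\rho(s,a)\ge-b$. Hence $\|y\|\le hb$.

For a state $s$ and $u\in[-hb,hb]$, let $y^{s,u}$ equal $u$ at $s$ and satisfy the empirical Bellman optimality equation at all other states. This vector is independent of the draws at $s$. It is $1$-Lipschitz in $u$, and $y=y^{s,y(s)}$. Apply Bernstein's inequality to $y^{s,u}$ for every $(s,a)$ and every $u$ in a grid of spacing $\theta b/(3h)$. For some $\ell=\mathcal O(\log(2SAh/\delta'))$ and $M\ge3h\ell/\theta^2$, with probability at least $1-\delta'$ we obtain, entrywise,
\begin{equation}\label{eq:bern}
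|\xi|\le\alpha\sqrt{\frac{2\ell\Var(y)}{M}}+\frac{2\ell Z}{M}+\frac{\theta b}{h}
\le\frac{\theta\alpha^2\Var(y)}{2Z}+\frac{2\theta Z}{h}.
\end{equation}
The term $\theta b/h$ accounts for the grid, and the second inequality uses the AM--GM inequality.

\paragraph{Step 2: summing along a policy.} Fix any policy and starting state $s$, and drop them from $\ang\cdot$. Put $X=\ang{|\xi|}$, $Y=\ang{|\rho|}$ and $G=\ang g$. Summing the identity $y-\alpha Py=\rho+g-\xi$ gives
\begin{equation}\label{eq:ident}
y(s)=\ang\rho+G-\ang\xi .
\end{equation}
Also,
\[
\alpha^2\Var(y)\le\big(\alpha P(y^2)-y^2\big)+2Z\,|y-\alpha Py| .
\]
The first term on the right sums to $-y(s)^2\le0$. Thus \eqref{eq:bern} gives $X\le\theta(Y+G+X)+2\theta Z$. By (i) and \eqref{eq:ident}, $Y\le2b-2\ang\rho\le4Z+2G+2X$. Therefore $X\le\theta(6Z+3G+3X)$, and so
\begin{equation}\label{eq:X}
X\le Z/6+G/12 .
\end{equation}

\paragraph{Step 3: the new residual.} For $\hat\pi$ we have $G=0$, so (i), \eqref{eq:ident} and \eqref{eq:X} give $y(s)\le b+Z/6$. For $\pi_0$, condition (ii) gives in the same way $y(s)\ge-b-Z/6$. Hence $Z\le6b/5$, and $X\le b/5+G/12$ for every policy. It follows that
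\[
\ang{\xi-g+|\xi-g|/2}\le\tfrac32X-\tfrac12G\le0.3\,b,
\qquad
\ang{|\xi-g|}^{\hat\pi}_s\le0.2\,b .
\]
Replacing $y$ by $\tilde y$ changes each entry of the residual by at most $b/(10h)$. The two bounds become $0.45\,b$ and $0.3\,b$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:sep}}\label{pf:sep}

The matrices fail to be generic with probability at most $(2qT)^4(AL)^4/n\le0.005$.

\paragraph{Step 1: describing cheap routes.} Consider a cheap route that starts after the displacement of test $t$. It has at most $z$ nonzero displacements and fewer than $\kappa$ penalized acceptances. Call one of its phases \emph{irregular} if it is the initial, partial phase or contains a nonzero displacement.

In any other phase the key is constant until the final translation, and there are at least $\kappa$ acceptances. One of these is not penalized, so $\beta=f(x)$ and the phase applies its swap. An irregular phase translates the key by $\beta e$ plus its displacements.

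The \emph{description} $\omega$ of the route lists its number of tests, the bit of each irregular phase, and each nonzero displacement. A displacement is listed by its time, the label of its matrix, and the vector to which that matrix is applied. The number of possible descriptions is at most
\[
(J+1)\,2^{z+1}(1+2qJAL)^z\le(HA)^{\mathcal O(\log H/\log q)}\le n^{1/8}.
\]
For any realization of the permutations and pools, a description determines a key $x(\omega)$: start from $0$ and undo the swaps and translations in reverse order. Every key in $G_t$ has this form, so $|G_t|\le n^{1/8}$.

\paragraph{Step 2: one pair of descriptions.} Fix $t$ and two descriptions $\omega,\omega'$. Call the tests $t-2p,\dots,t$, and their matrices, \emph{recent}. Fix four labels of recent matrices and a vector for each, and let $\zeta$ be the sum of the four products. After merging equal labels, either all vectors vanish and $\zeta=0$, or $\zeta$ is uniform on $\F_2^m$. Distinct keys cannot differ by zero, so we assume the latter. We claim that
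\begin{equation}\label{eq:pair}
\PP\big(x(\omega)+x(\omega')=\zeta\big)\le 2(2J+1)^2/n .
\end{equation}

The recent tests meet at most two blocks. The nonzero displacements of $\omega$ and $\omega'$ meet at most $2z$ more. Since $b=2z+3$, some block $i$ contains no recent test and no irregular phase of either description. Both descriptions use that block only through complete evaluations of $\sigma_i^{-1}$, at most $2J$ times in all.

Let $F_\omega$ be the map that undoes the initial part of $\omega$, up to its first entry into block $i$. If $\omega$ never enters that block, let $F_\omega$ undo all of $\omega$. Moving forward from test $t$, the schedule reaches block $i$ before it returns to any recent test. So $F_\omega$ depends neither on $\sigma_i$ nor on the recent matrices. The same holds for $F_{\omega'}$.

Put $y_0=0$, and let $y_1,\dots,y_{2J}$ be uniform keys, independent of each other and of everything else. They are distinct with probability at least $1/2$. Conditionally on this, answering the $j$th new query to $\sigma_i^{-1}$ by $y_j$ reproduces the law of a uniform permutation. Under this rule, $x(\omega)=F_\omega(y_j)$ and $x(\omega')=F_{\omega'}(y_{j'})$ for some $j,j'\in\{0,\dots,2J\}$.

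For fixed $j$ and $j'$, the vector $F_\omega(y_j)+F_{\omega'}(y_{j'})$ is independent of $\zeta$. It therefore equals $\zeta$ with probability $1/n$. A union bound over $j,j'$ proves \eqref{eq:pair}.

\paragraph{Step 3: a union bound.} There are at most $T\,n^{1/4}\,(2q(2p+1)AL)^4$ choices of $t$, the two descriptions, and the four labels and vectors. Since $n\ge\sqrt S\ge(HA)^{c_0/2}$, the sum of \eqref{eq:pair} over these choices is at most $0.005$. \qed

\subsection{Proof of Lemma~\ref{lm:decode}}\label{pf:decode}

Fix one audit matrix and one offer matrix from pool $T-1$. Their cosets partition the keys. Call the corresponding junctions at the start of the epoch \emph{initial}, and let $s_j$ be the initial junction whose cell contains $x_j$.

\paragraph{Step 1: $V^\star(s_j)\ge0.98H$ for $j\le K$.} Let the controller track a key $x$, starting from $x_j$. At each junction it picks $\beta=f(x)$. In each trial it picks $u(x)$, and it accepts only $w(x)$. At the end of a phase it replaces $x$ by $x+\beta e$. The key always stays in the cell, so the controller reaches the goal within $j$ epochs unless it falls into the sink.

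Each trial ends the test with probability $2/(L+1)$, and the two outcomes are equally likely. By Hoeffding's inequality, the final count of a phase lies outside $[\kappa,p-1]$ with probability at most $e^{-6\kappa}+2^{-16\kappa}\le\eta$. The absorption time $\tau$ satisfies
\[
\E\tau\le KTL(\log_2L+3)+1=\mathcal O(RL\Lambda^4),
\]
and the middle expression is at most $H/100$ by \eqref{eq:Ln}. In particular $KT\le J$. Using $\gamma^\tau\ge1-\tau/H$, we get
\[
V^\star(s_j)\ge H(1-J\eta-\E\tau/H)\ge0.98H .
\]
The same choices give a route of weight one, so $x_j\in G_0$.

\paragraph{Step 2: a one-test inequality.} For a junction or gadget root $s$, let $\Psi_i(s)$ be the largest weight of a route that wins within $i$ tests. The route starts from the stage, bit and count of $s$, with any key in its cell. Put $\Psi_i(s)=0$ if there is no such route or if $s$ is the sink, and put $\Psi_i=1$ at the goal. The move out of a junction does not increase $\Psi_i$.

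Let $s$ be a gadget root for test $t$ with coset $\Pi$, and let $s'$ be the state reached when the test ends. We claim that, under any behavior of the controller and for $1\le i\le J$,
\begin{equation}\label{eq:super}
\E\,\Psi_{i-1}(s')\le\Psi_i(s)+\eta .
\end{equation}

Before any translation at the end of the phase, the new coset lies in the union of the sets $\Pi+\im Q$ over the matrices $Q$ in pool $t$. By Lemma~\ref{lm:sep}, this union contains at most one key of $G_t$. If it contains none, then $\Psi_{i-1}(s')\le\eta$ and the claim holds.

Otherwise write that key as $x+d$, with $x\in\Pi$ and $d$ in the image of a matrix from pool $t$. By genericity, $x$ and $d$ are unique, and so is that matrix if $d\ne0$. The key lies in the new coset only if both of the following happen.
\begin{enumerate}
\item The test ends with an audit of $u(x)$ or an acceptance of $w(x)$. Call the probabilities of these two outcomes $p_1$ and $p_2$.
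\item The image of the newly drawn matrix contains $d$. Call the conditional probabilities of this, after the two outcomes, $\nu_1$ and $\nu_2$. Both equal $1$ if $d=0$. Otherwise one is $1/q$ and the other is $0$.
\end{enumerate}
Let $\psi_1,\psi_2$ be the largest weights of routes that win within $i-1$ tests from $x+d$ after the respective outcome. Then
\[
\E\,\Psi_{i-1}(s')\le\eta+p_1\nu_1\psi_1+p_2\nu_2\psi_2 .
\]
Put $\chi=1$ if $f(x)=\beta$, and $\chi=2$ otherwise. Routes that start from $x$ and use the displacement $d$ show that $\nu_1\psi_1\le\Psi_i(s)$ and $\nu_2\psi_2\le\chi\Psi_i(s)$. It remains to check that $p_1+\chi p_2\le1$.

This is clear if $\chi=1$. If $\chi=2$, then $w(x)$ can be offered only in trials with $u\ne u(x)$. In each such trial, an audit is at least as likely as that offer. Hence the test ends with an audit of some $u\ne u(x)$ with probability at least $p_2$. This gives $p_1+2p_2\le1$ and proves \eqref{eq:super}.

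\paragraph{Step 3: states without a cheap route.} By \eqref{eq:super}, the goal is reached from $s$ within $J$ tests with probability at most $\Psi_J(s)+J\eta$. Each test takes at least one time step. Therefore
\begin{equation}\label{eq:sound}
\Psi_J(s)\le\eta\quad\Longrightarrow\quad V^\star(s)\le H(\eta+J\eta+\gamma^J)\le0.02H .
\end{equation}

\paragraph{Step 4: decoding an estimate.} Let $\cL$ be the union of the cells of the initial junctions with $\widehat V\ge H/2$. If this set has more than $n/L$ keys, replace it by the empty list.

Suppose that $\widehat V$ is an $(H/10)$-estimate. By Step~1, the union contains every $x_j$. By \eqref{eq:sound}, each of its cells contains a key from which a cheap route starts. That key lies in $G_{T-1}$, as one sees by taking bit $0$ and count $\kappa$. So the union has at most $n^{1/8}AL^2\le n/L$ keys.

\paragraph{Step 5: decoding a policy.} For a key $x$, start the policy $\pi$ at the initial junction containing $x$. Let $\varphi(x)$ be the probability that it picks $u(x)$ in the first trial. This quantity does not depend on the tables. Let $\cL$ consist of the initial cell containing $0$ and all other keys with $\varphi(x)>1/2$. In each cell at most one value of $u$ qualifies, so
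\[
|\cL|\le AL^2+n/(AL)\le n/L .
\]

Suppose that $\pi$ is $(H/10)$-optimal and $x_j\notin\cL$. Given the bit $\beta$, the trials of the first test are identically distributed. Let $\varphi_\beta$ be the probability of picking $u(x_j)$ in such a trial. A trial ends in an audit with probability $1/(L+1)$. It ends in an acceptance of $w(x_j)$ with probability $a/(L+1)$ for some $a\le1$. By genericity, $x_j$ therefore stays in the cell after the first test with probability at most
\[
\frac{\varphi_\beta+a}{1+a}\le\frac{1+\varphi_\beta}{2}.
\]
Averaged over $\beta$, this is at most $3/4$.

Since $x_j\in G_0$, no other key of $G_0$ can lie in the new cell, by Lemma~\ref{lm:sep}. So \eqref{eq:sound} applies whenever $x_j$ is lost, and $V^\pi(s_j)\le0.77H$. Step~1 gives $V^\pi(s_j)\ge0.88H$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lm:chase}}\label{pf:chase}

View $g_1$ and $g_2$ as sets of arcs on $X\cup Y$. For the analysis, we let the players make additional announcements, which do not affect the protocol. Each announcement depends only on the speaker's input and on what has been announced so far. At every stage, the inputs are therefore uniform on a product set $\cF_1\times\cF_2$.

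We also maintain sets $E_1,E_2$ of \emph{fixed} arcs, where $E_i$ is contained in every member of $\cF_i$. Put $e=|E_1|+|E_2|$. The \emph{known path} is the set of arcs reachable from $x_0$ along fixed arcs. Define
\[
\Theta=e+\sum_{i=1}^2\log_2\frac{(n-|E_i|)!}{|\cF_i|}\ \ge\ e .
\]
Initially $\Theta=0$.

For a set $Q$ of further arcs that extends $E_i$ to a partial bijection, put
\[
\nu(Q)=\frac{(n-|E_i|-|Q|)!}{(n-|E_i|)!}.
\]
This is the probability that a uniform completion of $E_i$ contains $Q$. Call $\cF_i$ \emph{spread} if $\PP(Q\subseteq g_i)\le2^{|Q|}\nu(Q)$ for all such $Q$. Both sets are spread initially.

\paragraph{Step 1: three operations.} For each message of the protocol, its sender $i$ does the following.
\begin{enumerate}
\item \emph{Extend.} While the known path ends at a vertex whose outgoing arc belongs to $g_i$ and is not fixed, the sender announces that arc and fixes it. If $Q$ is the set of announced arcs, $\Theta$ changes by $|Q|+\log_2(\nu(Q)/\PP(Q))$. The possible outcomes $Q$ are mutually exclusive, so $\sum_Q\nu(Q)\le1$. By Jensen's inequality, the expected change is at most $\E|Q|$.
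\item \emph{Speak.} The sender announces its message. The expected change in $\Theta$ is the conditional entropy of the message. This is at most its expected length.
\item \emph{Restore.} Partition $\cF_i$ as follows. Let $\cF'$ be the part not yet assigned. Take an inclusion-maximal $Q$ that is contained in at least a $2^{|Q|}\nu(Q)$ fraction of $\cF'$; the empty set meets this threshold. The members of $\cF'$ that contain $Q$ form the next piece. The sender announces the piece containing its input, and fixes the corresponding $Q$.

By maximality, the piece is spread. The change in $\Theta$ is at most $\log_2(|\cF_i|/|\cF'|)$. Its expectation is at most $\int_0^1\log_2(1/y)\,dy<2$.
\end{enumerate}
After the last message, the designated player performs one more Extend. We abandon the analysis as soon as $e>n/8$ after an operation.

Before each Extend, the sender's set is spread. After it, the known path is either a cycle or ends before an unfixed arc of the other player. Hence Speak and Restore do not change the known path.

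\paragraph{Step 2: each Extend adds at most three arcs in expectation.} The fixed arcs form disjoint directed paths and cycles. Call the maximal paths with at least one arc \emph{runs}. There are at most $e\le n/8$ runs, and their total length is at most $e$.

Extend continues past a new arc only if that arc ends at the first vertex of a run. Hence there are at most $e^{j-1}$ possibilities for the arcs preceding the $j$th new arc, and $j\le e+1$. By spreadness, any specified sequence of $j$ new arcs has probability at most $(2/(n-2e))^j\le(4/n)^j$. It follows that
\[
\E|Q|\le\sum_{j\ge1}(4e/n)^{j-1}\le2 .
\]
The $j$th new arc ends at the start of a given run with probability at most $e^{j-1}(4/n)^j$. Summing over runs, the expected number of previously fixed arcs that join the known path is at most $\sum_{j\ge1}(4e/n)^j\le1$.

\paragraph{Step 3: three unlikely events.} At the end, or at the moment of abandonment, $\E\Theta\le C+4M+2$. So the analysis is abandoned with probability at most $8(C+4M+2)/n$. By Step~2, the known path reaches $2K$ arcs with probability at most $3(M+1)/(2K)$. Finally, the length of the cycle of $x_0$ under the uniform permutation $g_2\circ g_1$ is uniform on $\{1,\dots,n\}$. It is thus at most $K$ with probability at most $K/n$.

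\paragraph{Step 4: the next key is unpredictable.} Outside these events, the final known path is not a cycle and has fewer than $2K$ arcs. Its next arc is unfixed and belongs to the player who does not produce the output. That player's set is spread.

Condition on such a sequence of announcements and on the designated player's input. The list $\cL$ is now fixed, while the head of the next arc takes each value with probability at most $4/n$. For some $j\le K$, determined by the announcements, $x_j$ is either this head or its image under the designated player's bijection. Hence $x_j\in\cL$ with conditional probability at most $4\lambda$. Adding the three probabilities from Step~3 proves the lemma. \qed

\end{document}
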